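# The Cost of Universal Information for Orthogonally Invariant Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear operator from a Hilbert space into a Banach space is approximated from finitely many linear functionals. The error is the average of a nondecreasing function of the norm with respect to a scale mixture of a given Gaussian measure. For a Hilbert norm, one set of $n$ functionals is known to be optimal for all such functions and mixtures. We show that for an arbitrary norm and any fixed $D>1$, a single set of $O(n\log\log n)$ functionals matches the best $n$ functionals for every function and every mixture, up to the factor $D$ in the norm of the error. The order $n\log\log n$ cannot be improved in general. For $K$-convex norms, such as those of $L_p$, $1<p<\infty$, it can be replaced by $n$.

## 1. Introduction

Let $A$ be a bounded linear operator from a real separable Hilbert space $\mathscr H$ into a separable Banach space $\mathscr Y$. We wish to recover $Af$ from *information* $Nf=((f,g_i))_{i=1}^n$ of cardinality $n$ by means of a measurable *algorithm* $\varphi:\mathbb R^n\to\mathscr Y$. The information is *adaptive* if each $g_i$ may depend measurably on the preceding outcomes, and *non-adaptive* if the $g_i$ are fixed.

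Let $C$ be an injective, positive, nuclear operator on $\mathscr H$, and let $\mu_C$ be the centered Gaussian measure with covariance $C$. The element $f$ is distributed according to

$$\mu_C^\nu=\int_0^\infty\mu_{sC}\,d\nu(s),\tag{1}$$

where $\nu$ is a probability measure on $\mathbb R_+=[0,\infty[$. Munch [13, Theorem 2.2] showed that in infinite dimensions every orthogonally invariant measure in the sense of Wasilkowski and Woźniakowski [16] has this form. For a nondecreasing $G:\mathbb R_+\to\mathbb R_+$ the $n$th *radius* is

$$r^n(G,\nu)=\inf_{\varphi,N}\int_{\mathscr H}G(\|Af-\varphi Nf\|)\,d\mu_C^\nu(f),$$

where $N$ runs through all information of cardinality $n$, adaptive or not. The *standard* error functionals of [13] arise when $G$ is a continuous bijection and $\mathscr Y$ is $\mathscr H$ with the Minkowski norm $p_{\mathscr B}$ of a bounded, open, convex, balanced set $\mathscr B$.

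For given non-adaptive information, normalized so that $(Cg_i,g_j)=\delta_{ij}$, the spline algorithm $\varphi^s(y)=\sum y_iACg_i$ is optimal whatever $G$, $\nu$ and the norm may be [13, Theorem 3.3]. For the Hilbert norm the optimal *information* is also independent of $G$ and $\nu$: it is given by the principal eigenvectors of $ACA^*$ [13, Proposition 3.4]. The measurements can then be made before the error criterion and the distribution of the scale are known. This paper determines how many additional measurements this costs for other norms.

Let $D\ge1$. We call non-adaptive information $N$, of any finite cardinality, *$(n,D)$-universal* if

$$\int_{\mathscr H}G\big(D^{-1}\|Af-\varphi^sNf\|\big)\,d\mu_C^\nu(f)\le r^n(G,\nu)\qquad\text{for all }G\text{ and }\nu.\tag{2}$$

Let $m(n,D)$ be the least cardinality of such information. For a Hilbert norm $m(n,1)\le n$. For other norms it is not evident that $m(n,D)$ is finite, since (2) involves infinitely many competitors. Let $\kappa(\mathscr Y)\in[1,\infty]$ be the $K$-convexity constant of $\mathscr Y$, defined in Section 2. We prove that for $D\ge D_0>1$

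$$m(n,D)\le c(D_0)\,n\left(1+\frac{\log\min\{\kappa(\mathscr Y),\log 3n\}}{\log D}\right).\tag{3}$$

For $D\ge2$ this is the best possible bound in terms of $n$, $D$ and $\kappa$, up to an absolute constant, even for standard error functionals. In particular, for each fixed $D>1$ the worst case order of $m(n,D)$ is exactly $n\log\log n$.

The closest earlier results concern the Hilbert norm. Besides [13], they are the Gaussian case in Wasilkowski [15] and the stochastic optimality of principal components in Boente, Salibián Barrera and Tyler [2]. For other norms there is a large literature on probabilistic linear widths in particular spaces, for instance [10, 11]. It is mainly concerned with success probabilities of at least $1/2$. In that range Gaussian concentration readily gives one nearly optimal set of $O(n)$ functionals.

The difficulty in (2) comes from the smaller success probabilities, which for a fixed tolerance correspond to large scales $s$ in (1). Small ball probabilities have been related to entropy and approximation numbers by Kuelbs and Li [4] and by Li and Linde [9], and Mourtada [12] has given a general two-sided estimate. These general estimates leave a constant factor in the *logarithm* of the probability. For (2) we must compare the probabilities themselves, and we do so without estimating either of them.

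In Section 2 we restate (2) in terms of sections of a convex set. Section 3 contains the proof of (3). Its main step shows that $16n$ functionals suffice at all tolerances outside two short intervals. In Section 4 we construct norms for which about $\log\log n$ tolerances require essentially disjoint sets of measurements.

## 2. Information and Gaussian Sections

Hilbert norms are written $|\cdot|$, and $P_F$ is the orthogonal projection onto $F$. The symbol $\gamma$ denotes the standard Gaussian measure of a Euclidean space, and $\xi,\xi_1,\xi_2,\dots$ are independent standard normal variables. For an operator $v$ from a Hilbert space with orthonormal basis $(e_i)$ into a Banach space put

$$\ell(v)=\Big(\mathbb E\big\|\textstyle\sum_i\xi_i\,ve_i\big\|^2\Big)^{1/2}.$$

This is a norm, with $\|v\|\le\ell(v)$ and $\ell(vT)\le\ell(v)\|T\|$; see [14].

Let $Q_j$ be the projection onto the Hermite polynomials of degree $j$, so that

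$$Q_1\psi(x)=\sum_ix_i\int z_i\psi(z)\,d\gamma(z).$$

The constant $\kappa=\kappa(\mathscr Y)$ is the supremum over $k$ of the norm of $Q_1$ on $L_2(\mathbb R^k,\gamma;\mathscr Y)$. The space is *$K$-convex* if $\kappa<\infty$. This holds for $L_p$, $1<p<\infty$, and $\kappa=1$ for a Hilbert space.

We use four known results. In them $X$ is a centered Gaussian vector in a separable Banach space, and $K$ is a closed, convex, balanced set.

* *Anderson's inequality* [1]. For every $y$, $\mathbb P(X\in K+y)\le\mathbb P(X\in K)$.
* *Concentration* [7]. A 1-Lipschitz function of a standard Gaussian vector has variance at most 1. It exceeds its mean by $s>0$ or more with probability at most $e^{-s^2/2}$, and the same holds for deviations below the mean. By passage to the limit this applies to $\|\sum\xi_ive_i\|/\|v\|$.
* *The S-inequality* [6]. If $\mathbb P(X\in K)\ge\mathbb P(|\xi|\le x)$ and $\lambda\ge1$, then $\mathbb P(X\in\lambda K)\ge\mathbb P(|\xi|\le\lambda x)$.
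* *Pisier's inequality* [14, Chapter 2]. If $\mathscr Y$ has Banach–Mazur distance $d$ from a Hilbert space, then $\kappa(\mathscr Y)\le c_0(1+\log d)$ with an absolute constant $c_0$. In particular $\kappa(\mathscr Y)\le c_0(1+\log\dim\mathscr Y)$.

Put $u=AC^{1/2}$ and $\mathscr D=C^{1/2}\mathscr H$. In Section 3 we shall use only that $\ell(u)<\infty$, with the defining series convergent in $L_2$, and that $\mathscr D$ is a dense subspace containing $u^*\mathscr Y^*$. Such an operator $u$ is compact.

For a closed subspace $F\subset\mathscr H$ with orthonormal basis $(e_i)$ write

$$u_F=u|_F,\qquad X_F=\sum_i\xi_i\,ue_i,\qquad Z_F(t)=\mathbb P(\|X_F\|\le t).$$

When $F$ is finite dimensional, $Z_F(t)$ is the Gaussian measure of the section of $\{x\mid\|ux\|\le t\}$ by $F$. Let $\mathscr F_n$ consist of the spaces $V^\perp$ with $V\subset\mathscr D$ and $\dim V\le n$. If $F\in\mathscr F_n$ and $F'\in\mathscr F_k$, then $F\cap F'\in\mathscr F_{n+k}$. Define

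$$p_n(t)=\sup_{F\in\mathscr F_n}Z_F(t),\qquad l_n=\inf_{F\in\mathscr F_n}\ell(u_F),\qquad a_n=\inf_{F\in\mathscr F_n}\|u_F\|.$$

As $\mathscr D$ is dense, $l_n$ is also the infimum over all closed subspaces of codimension at most $n$, and $l_n\to0$. If $a_n=0$ or $l_n=0$, then $u$ has rank at most $n$ and $\ker u\in\mathscr F_n$. Hence both infima can always be attained up to any factor greater than one. Testing $X_F$ against unit functionals gives

$$p_n(t)\le\mathbb P(a_n|\xi|\le t).\tag{4}$$

**Proposition 2.1.** *Let $N$ be non-adaptive information given by $g_1,\dots,g_m$, and let $F=\{C^{1/2}g_1,\dots,C^{1/2}g_m\}^\perp$. Then $N$ is $(n,D)$-universal if and only if*

$$Z_F(Dt)\ge p_n(t),\qquad t>0.\tag{5}$$

*Moreover, (5) already follows if (2) holds for $\nu=\delta_1$ and all continuous bijections $G$ of $\mathbb R_+$.*

*Proof.* Under $\mu_{sC}$ the spline error $Af-\varphi^sNf$ has the law of $\sqrt s\,X_F$. Let $N'$ be any information of cardinality $n$, and let $s>0$. By [15, Theorem 3.1], the conditional law of $Af$ under $\mu_{sC}$ given $N'f=y$ is a translate of the law of $\sqrt s\,X_{F(y)}$, for some $F(y)\in\mathscr F_n$. Anderson's inequality therefore gives, for every algorithm $\varphi$,

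$$\mu_{sC}\{f\mid\|Af-\varphi N'f\|\le t\}\le p_n(t/\sqrt s).$$

If (5) holds, then $D^{-1}\|Af-\varphi^sNf\|$ is stochastically smaller than $\|Af-\varphi N'f\|$ under each $\mu_{sC}$, the case $s=0$ being trivial. Applying $G$ and integrating gives (2).

Conversely, apply (2) with $\nu=\delta_1$ and

$$G(x)=\eta x+\min\{1,(x-t)_+/\eta\},\qquad\eta>0.$$

For every $F'\in\mathscr F_n$ we get $\mathbb EG(\|X_F\|/D)\le\mathbb EG(\|X_{F'}\|)$. Letting $\eta\to0$ yields $Z_F(Dt)\ge Z_{F'}(t)$. ∎

**Lemma 2.2.** *Let $s,t,\beta>0$.*

(a) *If $F'\subset F$, then $Z_{F'}(t)\ge Z_F(t)$.*

(b) *If $F\perp W$, then $Z_{F\oplus W}(t+s)\ge Z_F(t)Z_W(s)$.*

(c) *If $\dim W\le n$ and $\ell(u_W)\le\beta$, then $Z_W(s)\ge\frac12\min\{1,s/(2\beta)\}^n$.*

(d) *For each $\lambda>1$ there is $F\in\mathscr F_n$ with $Z_F(\lambda t)\ge p_n(t)$.*

*Proof.* Orthogonal subspaces give independent summands. Thus (a) follows from Anderson's inequality and (b) from the triangle inequality.

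For (c), Chebyshev's inequality gives $Z_W(2\beta)\ge3/4$. A change of variables gives $\gamma(\theta K)\ge\theta^n\gamma(K)$ for Borel sets $K\subset W$ and $0<\theta\le1$.

For (d), take $F=\ker u$ if $a_n=0$. Otherwise (4) shows that $p_n(t)=\mathbb P(|\xi|\le x)$ for a finite $x$. Choose $F\in\mathscr F_n$ with $Z_F(t)\ge\mathbb P(|\xi|\le x/\lambda)$ and apply the S-inequality. ∎

## 3. Construction of Universal Information

Fix $n\ge1$ and $0<\varepsilon\le1/4$, and put $\lambda=1+\varepsilon$. In this section $c,c_1,c_2$ denote sufficiently large constants depending only on $\varepsilon$. The value of $c$ may change from one occurrence to the next.

By Lemma 2.2(a) we may treat different ranges of $t$ by different subspaces and then intersect them. Large values of $t$ are handled by a routine use of concentration.

**Lemma 3.1.** *There is $F\in\mathscr F_{4n}$ such that $Z_F(\lambda^3t)\ge p_n(t)$ for all positive $t\ge c\,l_{3n}$.*

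*Proof.* Intersecting two subspaces, we find $F\in\mathscr F_{4n}$ with $\sigma=\|u_F\|\le\lambda a_n$ and $\ell(u_F)\le2l_{3n}$. We may assume $\sigma>0$. Put $x=t/\sigma$, so that $x\ge c/2$. For $c\ge2/\varepsilon$ we have $\lambda^3t-\mathbb E\|X_F\|\ge\lambda^2t$. Concentration and (4) give

$$1-Z_F(\lambda^3t)\le e^{-\lambda^4x^2/2},\qquad 1-p_n(t)\ge\mathbb P(|\xi|>\lambda x).$$

The first bound is smaller than the second when $c$ is large. ∎

For small $t$ we need two lemmas. The first compares a fixed subspace with an arbitrary competitor. We lose on the $n$ directions measured by the competitor, but we gain on $2n$ directions which the competitor has left unmeasured.

**Lemma 3.2.** *Let $\alpha,\beta>0$, and let $b:\mathscr Y\to\mathbb R^{3n}$ be a bounded operator such that*

$$|u^*b^*z|\ge|z|\quad(z\in\mathbb R^{3n}),\qquad\ell(b^*)\le n/\alpha.\tag{6}$$

*Let $F\subset\ker bu$ be a closed subspace with $\ell(u_W)\le\beta$ for all $W\subset F$ of dimension at most $n$. Then for all $t>0$*

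$$p_n(t)\le2\left[\max\Big\{1,\frac{2\beta}{\varepsilon t}\Big\}\,\min\Big\{1,\frac t\alpha\Big\}^2\right]^nZ_F(\lambda t).\tag{7}$$

*Proof.* Let $F'\in\mathscr F_n$. There is a subspace $U\subset\mathbb R^{3n}$ of dimension $2n$ such that $W'=u^*b^*U$ lies in $F'$. Put $b'=P_Ub$. By (6) the Gaussian vector $b'X_{W'}$ in $U$ has covariance at least $I$. Its density is therefore at most $(2\pi)^{-n}$.

Let $L\subset U$ be the closure of the image under $b'$ of the unit ball of $\mathscr Y$. Its support function is $z\mapsto\|b^*z\|$, whose mean over the unit sphere of $U$ is at most $\ell(b^*)/\sqrt{2n}$. By Urysohn's inequality [14, Chapter 1], the volume of $L$ is at most that of a ball of this radius. Hence

$$\mathbb P(b'X_{W'}\in tL)\le\frac{t^{2n}}{(2\pi)^n}\,\frac{\pi^n}{n!}\Big(\frac n{2\alpha^2}\Big)^n\le\Big(\frac t\alpha\Big)^{2n}.$$

Write $F'=F''\oplus W'$, where $F''=F'\cap\ker b'u$. Since $b'X_{F''}=0$, the event $\|X_{F''}+X_{W'}\|\le t$ forces $b'X_{W'}\in tL$. Condition on $X_{W'}$ and apply Anderson's inequality. As $F\cap F'\subset F''$, we obtain

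$$Z_{F'}(t)\le\min\{1,t/\alpha\}^{2n}Z_{F''}(t)\le\min\{1,t/\alpha\}^{2n}Z_{F\cap F'}(t).$$

Finally, $F\cap F'$ has codimension at most $n$ in $F$. Parts (b) and (c) of Lemma 2.2 give

$$Z_F(\lambda t)\ge\tfrac12\min\{1,\varepsilon t/(2\beta)\}^n\,Z_{F\cap F'}(t).$$

The last two inequalities imply (7). ∎

When the bracket in (7) is too large, we try to recover the loss by a further dilation. The next lemma shows that this can fail only if $u$ is close to an operator of small rank.

**Lemma 3.3.** *Let $F$ be a closed subspace, $t>0$ and $k\ge1$. If $Z_F(\lambda t)<e^kZ_F(t)$, then $F$ has a closed subspace $F'$, of codimension at most $ck$ in $F$, such that*

$$\ell(u_{F'})\le c\,t\,\min\big\{\kappa,\ \log(2+k\|u_F\|/t)\big\}.$$

*Proof.* Let $F_j$ be increasing finite dimensional subspaces with union dense in $F$. Then $Z_{F_j}(s)\to Z_F(s)$ for each $s$, by Lemma 2.2(a) and weak convergence. For large $j$ the hypothesis thus holds for $F_j$, and $\ell(u_{F\ominus F_j})\le t$. We may add $F\ominus F_j$ to the subspace found for $F_j$. So assume that $F$ is finite dimensional.

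We first recall a shift inequality, cf. [5]. If $L\subset F$ is closed, convex and balanced, then

$$\gamma(L+y)\le\gamma(L)\exp\big(-\tfrac12\operatorname{dist}(y,L)^2\big).\tag{8}$$

Indeed, let $z$ be the point of least norm in $L+y$. Then $|x|^2\ge|x-z|^2+|z|^2$ on $L+y$. Hence $\gamma(L+y)\le e^{-|z|^2/2}\gamma(L+y-z)$, and Anderson's inequality gives (8).

Put

$$\theta=(\lambda^2-1)^{1/2}\le1,\qquad\tau=\lambda t/\theta,\qquad K=\{x\in F\mid\|ux\|\le\tau\}.$$

Let $T(x)$ be the point of $K$ nearest to $x$, and let $h(x)=x-T(x)$. Since $1+\theta^2=\lambda^2$, inequality (8) yields

$$Z_F(t)=\int\gamma(\theta K+\theta x)\,d\gamma(x)\le Z_F(\lambda t)\int e^{-\theta^2|h|^2/2}\,d\gamma.$$

The function $|h|=\operatorname{dist}(\cdot,K)$ is 1-Lipschitz. If $M$ is its mean, splitting the last integral at $|h|=M/2$ bounds it by $2e^{-\theta^2M^2/8}$. The hypothesis therefore gives $M^2\le ck$, and so

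$$\delta:=\int|h|^2\,d\gamma\le M^2+1\le ck.$$

The linear map $S=Q_1h$ has squared Hilbert–Schmidt norm at most $\delta$. Thus $|Sx|\le|x|/2$ on a subspace $F_0$ of codimension at most $4\delta$. The space $F'=(I-S)F_0$ has the same codimension, and the inverse of $I-S:F_0\to F'$ has norm at most 2. Since $I-S=Q_1T$,

$$\ell(u_{F'})\le2\,\ell(u(I-S))=2\,\|Q_1(uT)\|_{L_2(\gamma;\mathscr Y)}.\tag{9}$$

As $\|uT(x)\|\le\tau$ for all $x$, the right side is at most $2\kappa\tau$.

For the logarithmic bound we borrow the multiplier argument behind Pisier's inequality. By Bernstein's inequality, a polynomial $P$ of degree at most $r$ satisfies $|P'(0)|\le2r\max_{|s|\le1/2}|P(s)|$. The Hahn–Banach theorem therefore provides a signed measure $\omega$ on $[-\frac12,\frac12]$, of total variation at most $2r$, whose moments of orders $0,\dots,r$ vanish except for the first, which is 1. Put

$$\Lambda=\int\Big(\sum_js^jQ_j\Big)d\omega(s).$$

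The Mehler operators $\sum s^jQ_j$ are given by Markov kernels preserving $\gamma$. So $\Lambda$ has norm at most $2r$ on $L_2(\gamma;\mathscr Y)$. The operator $\Lambda-Q_1$ annihilates linear maps. By orthogonality it has norm at most $r2^{-r}$ on the Hilbert space $L_2(\gamma;F)$. Hence $Q_1T=\Lambda T+(\Lambda-Q_1)h$, and

$$\|Q_1(uT)\|_{L_2(\gamma;\mathscr Y)}\le2r\tau+r2^{-r}\|u_F\|\sqrt\delta.$$

Take the least integer $r$ with $2^r\ge2+\|u_F\|\sqrt\delta/\tau$. The right side is then at most $3r\tau$, and (9) completes the proof. ∎

We now make two choices of the operator $b$. The first uses the extremal ellipsoid of Lewis [8], in the manner of Figiel and Tomczak-Jaegermann [3].

**Proposition 3.4.** *If $\kappa<\infty$, there is $F\in\mathscr F_{6n}$ such that*

$$Z_F(\lambda^2t)\ge2p_n(t),\qquad0<t\le\frac{l_{3n}}{c\kappa^2}.$$

*Proof.* We may assume $l=l_{3n}>0$. Let $k$ be the least integer with $l_k<l/2$; then $k>3n$. Choose $V$ of dimension at most $k$ with $\ell(u_{V^\perp})<l/2$. By the minimality of $k$, the dimension of $V$ is $k$ and $u$ is injective on $V$.

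Let $w:\mathbb R^k\to uV$ maximize $|\det w|$, in fixed bases, subject to $\ell(w)\le1$. For $v:\mathbb R^k\to uV$ and $s>0$ we have

$$\det(I+sw^{-1}v)\le(1+s\ell(v))^k.$$

Therefore $\operatorname{tr}(w^{-1}v)\le k\ell(v)$. Apply the Hahn–Banach theorem to this functional of $v$. It gives an extension $b_0:\mathscr Y\to\mathbb R^k$ of $w^{-1}$ with $\operatorname{tr}(b_0v)\le k\ell(v)$ for all $v:\mathbb R^k\to\mathscr Y$. For $\psi\in L_2(\mathbb R^k,\gamma;\mathscr Y)$ and $v=Q_1\psi$ it follows that

$$\int\langle b_0^*z,\psi(z)\rangle\,d\gamma(z)=\operatorname{tr}(b_0v)\le k\kappa\|\psi\|_{L_2}.$$

By duality, $\ell(b_0^*)\le k\kappa$.

Let $s_1\ge\dots\ge s_k$ be the singular values of $T=w^{-1}u_V=b_0u_V$. Let $V'\subset V$ be spanned by the last $k-3n$ singular vectors. Then $\ell(u_{V'})\le s_{3n+1}$, and $V'\oplus V^\perp$ has codimension $3n$. Thus $l\le s_{3n+1}+l/2$. Consequently $|T^*z|\ge l|z|/2$ on a subspace $U\subset\mathbb R^k$ of dimension $3n$.

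Put $x=k/n>3$. Since $T^*=P_Vu^*b_0^*$, the operator $b=(2/l)P_Ub_0$ satisfies (6) with $\alpha=l/(2x\kappa)$. Intersect $\ker bu\in\mathscr F_{3n}$ with a member of $\mathscr F_{3n}$ which attains $l_{3n}$ up to a factor 2. This gives $F\in\mathscr F_{6n}$ to which Lemma 3.2 applies with $\beta=2l$. Hence

$$2p_n(t)\le\Big(\frac{64\,x^2\kappa^2t}{\varepsilon l}\Big)^nZ_F(\lambda t),\qquad0<t\le l.\tag{10}$$

Suppose that $t\le\varepsilon l/(64\kappa^2)$ and $Z_F(\lambda^2t)<2p_n(t)$. Then $Z_F(\lambda^2t)<x^{2n}Z_F(\lambda t)$. By Lemma 3.3,

$$l_j\le c_1\kappa t\qquad\text{for some }j\le c_1n\log x.$$

If also $t<l/(2c_1\kappa)$, the minimality of $k$ forces $j\ge k$. This means $x\le c_1\log x$, and so $x\le c_2$. If in addition $t\le\varepsilon l/(64c_2^2\kappa^2)$, then (10) gives $2p_n(t)\le Z_F(\lambda t)$, a contradiction. All three restrictions on $t$ hold when $t\le l/(c\kappa^2)$ with $c$ large. ∎

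The second choice is a selection of Dvoretzky–Rogers type. It needs no assumption on $\mathscr Y$, but it applies only at smaller tolerances.

**Proposition 3.5.** *There are an integer $k\le cn^2$ and a subspace $F\in\mathscr F_{6n}$ such that*

$$Z_F(\lambda^2t)\ge p_n(t),\qquad0<t\le\frac{l_k}{c\log3n}.$$

*Proof.* Put $q=6n$. If $u$ has rank at most $q$, take $F=\ker u$. Otherwise let $H_0=\mathscr H$ and proceed as follows for $i=1,\dots,q$. By compactness there are unit vectors $e_i\in H_{i-1}$ and $y_i^*\in\mathscr Y^*$ with

$$y_i^*(ue_i)=\sigma_i:=\|u_{H_{i-1}}\|>0.$$

Put $H_i=H_{i-1}\ominus\mathbb Re_i$. The restriction of $y_i^*u$ to $H_{i-1}$ attains its norm at $e_i$, so it vanishes on $H_i$. Therefore

$$u^*y_i^*=\sum_{j\le i}L_{ij}\sigma_je_j,\qquad L_{ii}=1,\quad|L_{ij}|\le1.$$

In particular $F=H_q$ belongs to $\mathscr F_{6n}$. With $\sigma=\sigma_q$ we have $\|u_F\|\le\sigma\le\sigma_j$ for all $j$.

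The triangular matrix $L$ has determinant 1 and norm at most $q$. Its $3n$ largest singular values are thus at least $1/q$. So $|L^*z|\ge|z|/q$ on a subspace $U\subset\mathbb R^q$ of dimension $3n$. Define

$$by=(q/\sigma)\,P_U\big(y_i^*(y)\big)_{i=1}^q.$$

Then $|u^*b^*z|\ge|z|$ on $U$, $\ell(b^*)\le q^2/\sigma$, and $F\subset\ker bu$. Lemma 3.2 applies with $\alpha=\sigma/(36n)$ and $\beta=\sigma\sqrt n$. The bracket in (7) is at most $cn^{3/2}$ for all $t$, and at most $1/2$ for $t\le\sigma/(cn^{5/2})$.

Suppose now that $Z_F(\lambda^2t)<p_n(t)$. These two bounds imply

$$Z_F(\lambda^2t)<e^{cn^2}Z_F(\lambda t),\qquad\|u_F\|\le cn^{5/2}t.$$

By Lemma 3.3, $l_k\le c_1t\log3n$ for $k=\lceil c_1n^2\rceil$. This is impossible in the stated range of $t$ when $c>c_1$. ∎

Write $\kappa_n=\min\{\kappa(\mathscr Y),\log3n\}$.

**Theorem 3.6.** *There is $F\in\mathscr F_{16n}$ such that $Z_F(\lambda^3t)\ge p_n(t)$ for all $t>0$ outside at most two intervals of the form $[s,c\kappa_n^2s]$, $s>0$.*

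*Proof.* Lemma 3.1 covers $t\ge cl_{3n}$. If $\kappa\le\log3n$, Proposition 3.4 finishes the proof.

Otherwise take $k$ and a subspace from Proposition 3.5, which covers $t\le l_k/(c\log3n)$. If $l_k\ge l_{3n}/4$, at most one interval of the stated kind remains. So assume $l_k<l_{3n}/4$, and choose $V\subset\mathscr D$ with $\dim V\le k$ and $\ell(u_{V^\perp})\le2l_k$.

We apply Proposition 3.4 to $u_V:V\to uV$, with $V$ in the place of both $\mathscr H$ and $\mathscr D$. Mark the quantities of this problem by a superscript $V$. Pisier's inequality, the triangle inequality and Lemma 2.2(a) give, respectively,

$$\kappa(uV)\le c\log3n,\qquad l_{3n}^V\ge l_{3n}-2l_k\ge l_{3n}/2,\qquad p_n^V\ge p_n.$$

We obtain $V'\subset V$, of codimension at most $6n$ in $V$, with

$$Z_{V'}(\lambda^2t)\ge2p_n(t),\qquad0<t\le l_{3n}/(c\log^23n).$$

For $t\ge4l_k/\varepsilon$, Chebyshev's inequality gives $Z_{V^\perp}(\varepsilon t)\ge1/2$. By Lemma 2.2(b), the space $V'\oplus V^\perp\in\mathscr F_{6n}$ therefore covers

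$$4l_k/\varepsilon\le t\le l_{3n}/(c\log^23n).$$

The intersection of the three subspaces lies in $\mathscr F_{16n}$. It covers every $t>0$ outside $[l_k/(c\log3n),\,cl_k]$ and $[l_{3n}/(c\log^23n),\,cl_{3n}]$. ∎

**Theorem 3.7.** *For each $D_0>1$ there is a constant $c(D_0)$ such that, for all $A$, $C$, $\mathscr Y$, all $n\ge1$ and all $D\ge D_0$,*

$$m(n,D)\le c(D_0)\,n\Big(1+\frac{\log\kappa_n}{\log D}\Big).$$

*Proof.* Choose $\varepsilon$ with $\lambda^3\le D_0$ and take $F$ from Theorem 3.6. For each exceptional interval $[s,c\kappa_n^2s]$ put

$$t_i=sD^{i/2},\qquad0\le i\le M=\big\lceil2\log(c\kappa_n^2)/\log D\big\rceil.$$

By Lemma 2.2(d), for $1\le i\le M$ there is $F_i\in\mathscr F_n$ with $Z_{F_i}(D^{1/2}t_i)\ge p_n(t_i)$. For $t_{i-1}\le t\le t_i$ we then have

$$Z_{F_i}(Dt)\ge p_n(t_i)\ge p_n(t).$$

The intersection of $F$ with all these subspaces belongs to $\mathscr F_{(16+2M)n}$ and satisfies (5). Now apply Proposition 2.1. ∎

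The information can also be made independent of $n$. For $0<\delta<1$ let $t_{n,\delta}$ be the probabilistic linear width. This is the infimum of those $t$ for which some bounded linear operator of rank at most $n$ approximates $Af$ within $t$ with $\mu_C$-probability at least $1-\delta$.

**Corollary 3.8.** *For each $D>1$ there is a sequence $g_1,g_2,\dots$ in $\mathscr H$ such that, for every $n$, an initial segment $N_n$ of length at most $c(D)\,n(1+\log\kappa_n)$ is $(n,D)$-universal. In particular,*

$$\mu_C\{f\mid\|Af-\varphi^sN_nf\|>D\,t_{n,\delta}\}\le\delta\qquad\text{for all }n\ge1,\ 0<\delta<1.$$

*Proof.* List successively the functionals given by Theorem 3.7 for $n=1,2,4,\dots$. Adding functionals preserves (5), and the lengths sum geometrically. For $t>t_{n,\delta}$ the proof of Proposition 2.1 gives $p_n(t)\ge1-\delta$. The last assertion follows from (5) on letting $t$ decrease to $t_{n,\delta}$. ∎

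## 4. Necessity of the Iterated Logarithm

We construct a norm from $J$ blocks of dimension $n$. For each block there is a tolerance at which that block accounts for most of the difficulty of the problem.

Let $D\ge2$ and $R=4D$, and let $J\ge1$ be an integer with

$$6R^{4J}\le\log n.\tag{11}$$

Let $B_\infty=[-1,1]^n$, and let $B_2$ be the Euclidean unit ball of $\mathbb R^n$. For $1\le j\le J$ put

$$h_j=R^{2j},\qquad\rho_j^2=ne^{-5h_j^2},\qquad K_j=h_jB_\infty+\rho_jB_2.$$

By (11), $\rho_j^2\ge\exp(R^{4J})>4J$.

Let $\mathscr H=(\mathbb R^n)^J\oplus\mathscr H'$, with $\mathscr H'$ infinite dimensional. Take $C=I\oplus C'$, where $C'$ is positive and injective with trace at most 1. Let $A$ be the identity, and let $\mathscr Y$ be $\mathscr H$ with the equivalent norm

$$\|(f_1,\dots,f_J,f')\|=\max\big\{Rp_{K_1}(f_1),\dots,R^Jp_{K_J}(f_J),|f'|\big\},\tag{12}$$

where $p_{K_j}$ is the Minkowski functional of $K_j$.

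**Proposition 4.1.** *For this problem $m(n,D)>Jn/2$ and $\kappa(\mathscr Y)\le5c_0R^{4J}$.*

*Proof.* Let $F$ have codimension at most $Jn/2$, and let $P_j$ be the projection onto the $j$th block. For some $j$ we have $\operatorname{tr}(P_jP_{F^\perp})\le n/2$. The vector $Y=P_jX_F$ then has covariance at most $I$, with trace at least $n/2$. At least $n/3$ of its coordinates therefore have variance at least $1/4$. For $\Delta=\operatorname{dist}(Y,h_jB_\infty)$ this gives

$$\mathbb E\Delta^2=\sum_i\mathbb E(|Y_i|-h_j)_+^2\ge\frac n3\,\mathbb P(|\xi|\ge2h_j+2)\ge\frac n4e^{-9h_j^2/2}\ge9\rho_j^2.$$

Now $\Delta$ is a 1-Lipschitz function of a standard Gaussian vector. Hence $(\mathbb E\Delta)^2\ge9\rho_j^2-1\ge4\rho_j^2$, and by concentration

$$Z_F(R^j)\le\mathbb P(Y\in K_j)=\mathbb P(\Delta\le\rho_j)\le e^{-\rho_j^2/2}.\tag{13}$$

We compare this with the information that measures the whole $j$th block, at the tolerance $t=R^j/D=4R^{j-1}$. Its success probability is the product of $\mu_{C'}\{|f'|\le t\}\ge1/2$ and the numbers $\gamma(tR^{-i}K_i)$, $i\ne j$.

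For $i<j$ we have $tR^{-i}\ge4$. The bound $\mathbb P(|\xi|>x)\le e^{-x^2/2}$ gives $\mathbb E(|\xi|-x)_+^2\le2e^{-x^2/2}$ for $x\ge0$. By Markov's inequality,

$$\gamma(tR^{-i}K_i)\ge\gamma\{x\mid\operatorname{dist}(x,4h_iB_\infty)\le4\rho_i\}\ge1-\frac{2ne^{-8h_i^2}}{16\rho_i^2}\ge\frac12.$$

For $i>j$ the set $tR^{-i}K_i$ contains the cube $4h_jR^{i-j-1}B_\infty$. Since $1-x\ge e^{-2x}$ on $[0,\frac12]$,

$$\prod_{i>j}\gamma(tR^{-i}K_i)\ge\exp\Big(-2n\sum_{r\ge0}e^{-8h_j^2R^{2r}}\Big)\ge\exp\big(-4ne^{-8h_j^2}\big)\ge e^{-\rho_j^2/4}.$$

Using $\rho_j^2>4J$ and (13), we conclude that

$$p_n(t)\ge2^{-J}e^{-\rho_j^2/4}>e^{-\rho_j^2/2}\ge Z_F(Dt).$$

Thus (5) fails, which proves the first assertion.

For the second, note that

$$\rho_jB_2\subset K_j\subset\big(1+h_je^{5h_j^2/2}\big)\rho_jB_2\subset e^{3h_J^2}\rho_jB_2.$$

The distance of $\mathscr Y$ from a Hilbert space is therefore at most $\sqrt{J+1}\,e^{3h_J^2}\le\exp(4R^{4J})$. Now apply Pisier's inequality. ∎

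**Theorem 4.2.** *There is an absolute constant $c_*>0$ with the following property. Let $n\ge1$, $D\ge2$ and $1\le\bar\kappa\le\infty$. Then there are a covariance $C$ and an equivalent norm on an infinite dimensional $\mathscr H$, with $K$-convexity constant at most $\bar\kappa$, such that for $A=I$*

$$m(n,D)\ge c_*\,n\Big(1+\frac{\log\min\{\bar\kappa,\log3n\}}{\log D}\Big).$$

*The bound remains valid if (2) is required only for the Gaussian measure $\mu_C$ and the standard error functionals associated with this norm.*

*Proof.* Put $M=\min\{\bar\kappa,\log3n\}$ and $c'=\max\{12,5c_0\}$. Let $J$ be the largest positive integer with $c'R^{4J}\le M$, or $J=0$ if there is none. Since $M<c'R^{4(J+1)}$ and $R\le D^3$, the number $1+\log M/\log D$ is at most an absolute constant times $J+1$.

If $J\ge1$, then (11) holds and Proposition 4.1 gives the result.

If $J=0$, it suffices to have $m(n,D)\ge n$. Take the Hilbert norm on $\mathbb R^n\oplus\mathscr H'$ and put $t=1/(2D)$. Let $C=I\oplus C'$ with $\operatorname{tr}C'\le t^2/4$. Then $p_n(t)\ge3/4$. A subspace $F$ of codimension less than $n$ contains a unit vector of $\mathbb R^n$, so $Z_F(Dt)\le\mathbb P(|\xi|\le1/2)<1/2$.

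The last assertion follows from Proposition 2.1. ∎

Since $m(n,D)$ is nonincreasing in $D$, Theorems 3.7 and 4.2 show that the worst case order is $n\log\log n$ for every fixed $D>1$. The norm in Theorem 4.2 depends on $n$, but the phenomenon also occurs for one fixed problem.

**Corollary 4.3.** *There are a covariance $C$ and a bounded operator $A$ from $\mathscr H$ into the space of continuous functions on $[0,1]$, with the uniform norm, such that for every $D>1$*

$$0<\limsup_{n\to\infty}\frac{m(n,D)}{n\log\log n}<\infty.$$

*Proof.* Let $(D_i)$ take each integer value $\ge2$ infinitely often. Choose $n_i\to\infty$ inductively, and let $J_i$ be the largest integer satisfying (11) for $n_i$ and $D_i$. We take $n_i$ so large that $J_i\ge1$ and $n_i\ge\sum_{r<i}J_rn_r$. Give $\mathscr H_i=(\mathbb R^{n_i})^{J_i}$ the norm (12) without its last term. This norm is dominated by the Euclidean norm.

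Let $\mathscr H$ be the Hilbert sum of the $\mathscr H_i$, let $\mathscr Y$ be their $c_0$-sum with the new norms, and let $A$ be the inclusion. Take $C=\bigoplus\eta_i^2I$, where the $\eta_i>0$ decrease so quickly that $\sum_{r>i}\eta_r^2J_rn_r\le\eta_i^2$ for all $i$.

Repeat the proof of Proposition 4.1 in the $i$th summand, with all tolerances multiplied by $\eta_i$. Estimate (13) is unchanged. The later summands play the part of $\mathscr H'$, and the competitor measures the earlier summands completely, using at most $n_i$ more functionals. Thus

$$m(2n_i,D_i)>J_in_i/2.$$

Along the indices with $D_i=D$ we have $J_i\sim\log\log n_i/(4\log4D)$. This gives the lower bound for integer $D\ge2$, and monotonicity gives it for all $D>1$. The upper bound is Theorem 3.7. Finally, by the Banach–Mazur theorem $\mathscr Y$ embeds isometrically into the continuous functions on $[0,1]$, and such an embedding does not affect (5). ∎

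*Remarks.* (a) Condition (5) is also equivalent to (2) for the single hit-and-miss criterion $G=1_{]1,\infty[}$ and all $\nu$, as one sees by taking $\nu=\delta_s$. An unknown scale therefore has the same cost as an unknown error criterion.

(b) Theorem 3.7 and Corollary 3.8 hold with the same proofs for scale mixtures of a centered Gaussian measure on a separable Banach space. One takes for the domain of $u$ the Cameron–Martin space, and for $\mathscr D$ the image in it of the continuous linear functionals.

(c) For fixed $D>1$, the ratio $m(n,D)/n$ is bounded when $\mathscr Y$ is $K$-convex and can be unbounded for the uniform norm. We have not determined whether it is always bounded for $\mathscr Y=L_1$.

## References

1. T. W. Anderson, The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities, *Proc. Amer. Math. Soc.* **6** (1955), 170–176.
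2. G. Boente, M. Salibián Barrera, and D. E. Tyler, A characterization of elliptical distributions and some optimality properties of principal components for functional data, *J. Multivariate Anal.* **131** (2014), 254–264.
3. T. Figiel and N. Tomczak-Jaegermann, Projections onto Hilbertian subspaces of Banach spaces, *Israel J. Math.* **33** (1979), 155–171.
4. J. Kuelbs and W. V. Li, Metric entropy and the small ball problem for Gaussian measures, *J. Funct. Anal.* **116** (1993), 133–157.
5. J. Kuelbs, W. V. Li, and W. Linde, The Gaussian measure of shifted balls, *Probab. Theory Related Fields* **98** (1994), 143–162.
6. R. Latała and K. Oleszkiewicz, Gaussian measures of dilatations of convex symmetric sets, *Ann. Probab.* **27** (1999), 1922–1938.
7. M. Ledoux, "The Concentration of Measure Phenomenon," Amer. Math. Soc., Providence, RI, 2001.
8. D. R. Lewis, Ellipsoids defined by Banach ideal norms, *Mathematika* **26** (1979), 18–29.
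9. W. V. Li and W. Linde, Approximation, metric entropy and small ball estimates for Gaussian measures, *Ann. Probab.* **27** (1999), 1556–1578.
10. Y. Ling and H. Wang, Average and probabilistic linear widths of sequence spaces with a Gaussian measure, arXiv:2611.14216, 2026.
11. V. E. Maiorov and G. W. Wasilkowski, Probabilistic and average linear widths in $L_\infty$-norm with respect to $r$-fold Wiener measure, *J. Approx. Theory* **84** (1996), 31–40.
12. J. Mourtada, Quantitative characterization of Gaussian small ball probabilities, arXiv:2611.17071, 2026.
13. N. J. Munch, Orthogonally invariant measures and best approximation of linear operators, *J. Approx. Theory* **61** (1990), 158–177.
14. G. Pisier, "The Volume of Convex Bodies and Banach Space Geometry," Cambridge Univ. Press, Cambridge, 1989.
15. G. W. Wasilkowski, Optimal algorithms for linear problems with Gaussian measures, *Rocky Mountain J. Math.* **16** (1986), 727–749.
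16. G. W. Wasilkowski and H. Woźniakowski, Can adaption help on the average?, *Numer. Math.* **44** (1984), 169–190.
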